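# Ranking by Average Rating Can Stop Social Learning

Claude

*Autonomous unpublished manuscript*

We study a platform that lists products by average rating, for consumers who choose by multinomial logit and pay a search cost that grows down the list. Maglaras, Scarsini, Shin and Vaccari (2023) showed, in a fluid model where reviews depend on quality alone, that the ranking affects the speed of learning but not its outcome. We let a review be a real number that also puts weight $\rho\in(0,1]$ on the buyer's taste. Consumers see the exact average ratings but not the numbers of reviews. We obtain three results in the stochastic model.

First, sorting by rating stops learning. Take two or more equally priced products whose qualities are i.i.d. with a density. Fully Bayesian consumers then accumulate squared error of order $T$ over $T$ arrivals, for every $\rho>0$ and every strictly increasing search cost. Under any fixed ranking their error is $O(\log T)$ if $\rho\le0.85$.

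Second, for equal prices and distinct qualities, there is a critical level of search cost. Below it, consumers who know the list of qualities and trust the ranking learn which product is which. Above it, no vanishing exploration bonus makes both the ranking and the beliefs correct, whatever consumers observe.

Third, at $\rho=1$ product choice slows Bayesian learning even under a fixed ranking. The error is $O(\log T)$ with one product, but $\Omega(\sqrt T)$ with two or more if the prior has a density. This order is exact when the range of qualities is small.

*Key words*: social learning, online reviews, self-selection, search costs, product ranking

## 1. Introduction

### 1.1. Motivation

Review platforms often use one number, the average rating, for two jobs. It tells consumers how good a product is, and it decides where the product is listed. Maglaras et al. (2023) modeled this loop through a substitution effect and a ranking effect. They asked whether consumers learn, how fast, and how much a platform should explore at a given level of search cost. In their fluid model, learning succeeds under every ranking policy. Sorting by rating can be very slow, but its long-run regret is finite, and an exploration bonus reduces it.

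These conclusions assume that the distribution of a review does not depend on who writes it. Yet a search cost also filters reviewers. Someone who scrolls to the end of a list and buys there must like that product a great deal, whereas the first product is bought by many people who are merely content with it. If tastes enter reviews at all, promotion lowers a product's reviews and demotion raises them.

One might expect rational consumers to undo this bias. We show that under sorting by rating they cannot do so from the ratings alone, even if they know the model and see every digit.

### 1.2. High-level Overview of the Model

We keep the sequential arrivals, logit demand and position-dependent search costs of Maglaras et al. (2023), and use no fluid approximation. We make two changes. A review is a real number, equal to the product's quality plus $\rho$ times the buyer's taste for it. Consumers see the average ratings and know their own place in the arrival order, but do not see how many reviews each product has.

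We measure learning by the cumulative squared error of the first $T$ quality estimates. Up to constant factors, this is the utility that consumers lose through mistaken beliefs.

### 1.3. Summary of the Main Results

Our main result is an impossibility theorem for equally priced products sorted by rating (Theorem 4.2). Suppose the qualities are distinct and their range is at most $\rho$ times the search cost of the last position. Then every way of reading the ratings that treats product labels symmetrically has error of order $T$. It follows that Bayesian consumers fail to learn under every i.i.d. prior with a density, however small $\rho$ and the strictly increasing search cost are (Corollary 4.1). The ranking causes this failure: for $\rho\le0.85$, the same consumers have error $O(\log T)$ if the list is simply kept in alphabetical order (Proposition 3.1).

For equal prices, we also locate the critical level of search cost (Theorem 4.1). It compares $\rho$ times the cost of scrolling one position with $1-\rho$ times the corresponding quality gap. Above it, the ranking and the beliefs cannot both become correct, even with a vanishing exploration bonus and even if consumers see the review counts. For two products, for $\rho=1$, and for small $\rho$, this level also separates the quality vectors that some symmetric rule can learn from those that none can.

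Finally, we isolate the substitution effect (Theorem 3.1). At $\rho=1$, under a fixed ranking and a prior with a density, adding a second product raises the Bayesian error from $O(\log T)$ to $\Omega(\sqrt T)$. We prove a matching upper bound for priors with small range.

### 1.4. Related Literature

The closest work is Maglaras et al. (2023), whose reviews have no selection effect. Work on learning to rank under logit choice, such as Chen et al. (2026), treats product attractions as fixed unknowns rather than as consumer beliefs. Baek et al. (2024) study the order in which one product's reviews are shown.

Self-selection for a single product is studied by Crapis et al. (2017), Besbes and Scarsini (2018), Ifrach et al. (2019) and Acemoglu et al. (2022). The last paper gives conditions for Bayesian learning of a binary quality from summary statistics, and finds its speed. With several products and non-Bayesian consumers, Chen et al. (2021) and Bondi (2025) show that self-selection distorts rating differences. In our main result the selection comes from the platform's own ranking, and the loss of information persists under rational inference.

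We use a classical property of logit choice: the distribution of the achieved utility does not depend on which option is chosen (see Lindberg et al., 1995). The idea that a public statistic loses its content when people act on it goes back to Grossman and Stiglitz (1980). Vives (1993) derives slow learning from such a force, and Wolitzky (2018) finds failures of learning when outcomes are observed but actions are not. Our $\sqrt T$ upper bound borrows the logic of Kyle (1985), where rational inference makes an informative statistic look like noise. Our lower bound uses Lindeberg's replacement method.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $y_{(1)}\ge\dots\ge y_{(K)}$ for the ordered coordinates of $y$. The symbols $O$, $\Omega$ and $\Theta$ refer to $T\to\infty$ in a fixed market.

**The organization of the paper.** Section 2 sets up the model. Section 3 treats fixed rankings, and Section 4 treats sorting by rating. Appendix A contains auxiliary lemmas, and Appendix B proves the main results.

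## 2. Modeling Framework

### 2.1. Discrete Consumers Setting

**Model overview.** There are $K$ products, with qualities $q\in[0,1]^K$ and known prices $p_k$, and an outside option indexed by $0$. Consumers arrive one at a time. A subscript $n$ refers to the state after $n$ consumers, which is the state that consumer $n+1$ faces.

**Product rankings and search costs.** A ranking is a permutation $z$ that puts product $k$ in position $z_k$. Position $j$ carries a search cost $g(j)$, where $g$ is nondecreasing and $g(1)=0$.

**Purchase decision.** Each consumer draws independent tastes $\alpha_0,\dots,\alpha_K$ from the Gumbel distribution with unit scale and mean zero. We denote its variance by $\sigma^2$. With quality estimate $\hat q$, she values product $k$ at $\hat q_k-p_k-g(z_k)+\alpha_k$ and the outside option at $\alpha_0$. She therefore buys $k$ with probability $d_k(\hat q,z)$, where

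$$
d_k(q,z):=\exp\big(q_k-p_k-g(z_k)-W(q,z)\big),\qquad W(q,z):=\log\Big(1+\sum_{j=1}^K\exp(q_j-p_j-g(z_j))\Big).
$$

Put $d_0:=1-\sum_{k\ge1}d_k$. Let $\underline d>0$ be the minimum of $d_k(q,z)$ over $k\ge1$, $q\in[0,1]^K$ and $z$.

**Review mechanism and information structure.** A buyer of product $k$ reports $q_k+\rho\alpha_k$, where $\rho\in(0,1]$ is known. At $\rho=1$ she reports her gross utility from the product. Each product starts with one placeholder review of a common known value. We write $B_{k,n}$ for its number of reviews, including the placeholder, and $y_{k,n}$ for their average, which we call its *rating*. Consumer $n+1$ observes $n$, the vector $y_n$ and the ranking $z_n$.

**Quality estimation procedure.** A *rule* is a sequence of Borel maps $f_n:\mathbb R^K\to[0,1]^K$. It gives the estimates $\hat q_n=f_n(y_n)$. A rule is *anonymous* if $f_n(\pi y)=\pi f_n(y)$ for every permutation $\pi$ of the coordinates. An anonymous rule may use the list of qualities, but it cannot know in advance which product has which.

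Given a common prior, *Bayesian* consumers use $f_n(y)=\mathsf E[q\mid y_n=y]$. This defines the rule recursively, since $f_0,\dots,f_{n-1}$ and the ranking policy determine the law of $(q,y_n)$.

Write $e_n:=q-\hat q_n$ and

$$
\mathcal E_T(q):=\sum_{n<T}\mathsf E_q|e_n|^2 .
$$

Let $\mathcal E_T$ be the average of $\mathcal E_T(q)$ under the prior. Consumers *learn* if the error is $o(T)$.

### 2.2. The Selection Effect

Let $\mathcal F_n$ be generated by $q$ and everything that precedes the tastes of consumer $n+1$. Define

$$
\hat d_{k,n}:=d_k(\hat q_n,z_n),\qquad D_n:=W(q,z_n)-W(\hat q_n,z_n),\qquad \lambda_{k,n}:=\log\frac{d_k(q,z_n)}{\hat d_{k,n}}=e_{k,n}-D_n .
$$

**Lemma 2.1.** *If consumer $n+1$ buys product $k$, her review equals*

$$
q_k-\rho\log\hat d_{k,n}+\rho\,\xi_{n+1}=\mu_k(q,z_n)+\rho(\lambda_{k,n}+\xi_{n+1}).
$$

*Here $\xi_{n+1}$ has the same law as a taste and is independent of $\mathcal F_n$ and her choice, and*

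$$
\mu_k(q,z):=q_k-\rho\log d_k(q,z)=(1-\rho)q_k+\rho\big(p_k+g(z_k)+W(q,z)\big).\tag{2.1}
$$

Thus $\mu_k$ is the mean review under correct beliefs. The search cost enters it with a positive sign. At $\rho=1$, quality enters it only through $W$, which is common to all products.

The expected utility that consumer $n+1$ loses through her mistaken beliefs is

$$
L_n:=D_n-\sum_k\hat d_{k,n}e_{k,n}.
$$

Since $W$ is smooth and strongly convex on $[0,1]^K$, with gradient $d$, this loss lies between two positive multiples of $|e_n|^2$.

## 3. The Learning Transient under a Fixed Ranking

In this section the ranking is fixed in advance and consumers are Bayesian. Prices are arbitrary, and search costs may be zero. The prior has *range* $\delta\le1$ if it is supported in a cube of side $\delta$.

**Fast learning.** Self-selection by itself often does little harm.

**Proposition 3.1.** *Suppose that $K=1$, or that the prior has range $\delta$ and $\rho^2(1+\frac38\delta^2)<1$. Then $\mathcal E_T=O(\log T)$. In particular, this holds for every $K$ and every prior if $\rho\le0.85$.*

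**The substitution effect.** At $\rho=1$, correct beliefs would remove all quality differences from the mean reviews. The ratings can then reflect those differences only through the mistakes of earlier consumers.

**Theorem 3.1.** *Let $\rho=1$ and $K\ge2$.*

*(i) If the prior has a density, then $\mathcal E_T=\Omega(\sqrt T)$.*

*(ii) There is $\delta_0>0$, which does not depend on the prior, such that $\mathcal E_T=O(\sqrt T)$ for every prior of range at most $\delta_0$.*

We do not know whether (ii) holds for every range.

Consider part (ii) with equal prices and no search cost. The proof shows that all $K$ ratings converge to the same number, and yet consumers learn: they read the qualities from rating differences of order $n^{-1/2}$. So showing that ratings merge is not enough to prove that learning fails.

## 4. The Platform's Ranking Problem

**Assumption 4.1.** *There are $K\ge2$ products, all prices equal $p$, and $g$ is strictly increasing.*

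The *greedy* policy lists products in decreasing order of rating, and breaks ties uniformly at random. The ranking then reveals nothing beyond $y_n$. In Maglaras et al. (2023) the rating and the posterior mean coincide. Here they differ, and the platform sorts by the rating.

### 4.1. Full Information Benchmark and the Critical Search Cost

Let $q$ have distinct coordinates, and let $z^*$ list the products by decreasing quality. With informed consumers, $z^*$ uniquely maximizes both revenue and consumer welfare. Define

$$
\mathcal M_T(q):=\sum_{n<T}\mathsf P_q(z_n\ne z^*).
$$

The welfare lost relative to this benchmark is of order $\mathcal E_T(q)+\mathcal M_T(q)$.

**Definition 4.1.** The vector $q$ is *subcritical* if

$$
\rho\,\big(g(j+1)-g(j)\big)<(1-\rho)\big(q_{(j)}-q_{(j+1)}\big)\qquad\text{for all }j<K .
$$

It is *supercritical* if the reverse strict inequality holds for some $j$.

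**Theorem 4.1.** *Suppose that Assumption 4.1 holds and that $q$ has distinct coordinates.*

*(i) Let $q$ be subcritical and the policy greedy. Suppose consumers assign quality $q_{(j)}$ to the product with the $j$th highest rating, averaging over ties. Then almost surely $z_n=z^*$ and $\hat q_n=q$ for all large $n$.*

*(ii) Let $q$ be supercritical. Suppose the platform sorts by $y_{k,n}+b_{k,n}$, where the bonuses $b_{k,n}$ tend to zero in probability. Then $\mathcal E_T(q)+\mathcal M_T(q)=\Omega(T)$ for arbitrary $\mathcal F_n$-measurable estimates $\hat q_n\in[0,1]^K$.*

Part (ii) covers the greedy, semi-greedy and explore-then-exploit policies of Maglaras et al. (2023), as well as the usual confidence bonuses. Consumers may see the review counts or the whole history. If they know $q$, the platform loses revenue at a positive rate forever.

### 4.2. Failure of Learning under the Greedy Policy

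Theorem 4.1(ii) leaves open the possibility that consumers learn while the platform keeps misranking. Our main theorem shows that the ratings do not allow this.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds and the policy is greedy. There is $\rho_0>0$, depending only on $K$, $p$ and $g$, with the following property. Let $q$ have distinct coordinates, and suppose that either*

*(a) $q_{(1)}-q_{(K)}\le\rho\,g(K)$; or*

*(b) $q$ is supercritical, and $K=2$ or $\rho=1$ or $\rho\le\rho_0$.*

*Then there are $c>0$ and $T_0$ such that every anonymous rule has*

$$
\mathcal E_T(q)\ge cT\qquad\text{for all }T\ge T_0 .
$$

**Corollary 4.1.** *Suppose that Assumption 4.1 holds, the policy is greedy, and the qualities are i.i.d. with a density. Then, for every $\rho\in(0,1]$, Bayesian consumers have $\mathcal E_T=\Theta(T)$.*

The proof plays two facts against each other. If two ratings are within $O(1/n)$ of each other, a few reviews can exchange them, so no anonymous rule can reliably tell the two products apart. Learning therefore requires such near ties to be rare. But if they are rare, the highest rating follows the reviews written at the top of the list, and the lowest rating follows those written at the bottom. Under (a), correct beliefs make the latter reviews better, which is a contradiction.

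Condition (a) holds at *every* vector with distinct coordinates once the list is long enough:

- (Linear cost function) If $g(j)=\gamma(j-1)$, it suffices that $K\ge1+1/(\rho\gamma)$.
- (Logarithmic cost function) If $g(j)=\gamma\log j$, it suffices that $K\ge\exp(1/(\rho\gamma))$.

The rule in Theorem 4.1(i) is anonymous. Hence, for $K=2$, for $\rho=1$ and for $\rho\le\rho_0$, Definition 4.1 is the exact threshold for learning by anonymous rules, apart from cases of equality.

**Remark 4.1.** The constant $c$ is not explicit and may be small. For $K\ge3$ and intermediate $\rho$, we do not settle the supercritical vectors outside (a). Theorem 4.2 also uses that review counts are hidden. When they are visible, we claim only Theorem 4.1(ii).

### 4.3. Corrected Ratings

Suppose the platform knows $\rho$ and the current purchase probabilities. It can then add $\rho\log\hat d_{k,n}$ to each review of product $k$ before averaging. We call the result the *corrected rating*.

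**Proposition 4.1.** *Suppose the platform displays corrected ratings and sorts by them. Then Bayesian consumers have $\mathcal E_T=O(\log T)$ for every prior and every $\rho\in(0,1]$. Moreover, $\sup_T\mathcal M_T(q)<\infty$ whenever $q$ has distinct coordinates.*

Above the critical search cost, correcting the average thus succeeds where a vanishing exploration bonus cannot.

## Appendix A: Auxiliary Lemmas

*Proof of Lemma 2.1.* Condition on $\mathcal F_n$, and put $u_0=0$ and $u_k=\hat q_{k,n}-p_k-g(z_{k,n})$. The variables $\exp(-u_k-\alpha_k)$ are independent exponentials with rates proportional to $\exp(u_k)$. Their minimum is exponential with the sum of the rates, and is independent of the index attaining it. Hence $\xi_{n+1}:=\max_k(u_k+\alpha_k)-W(\hat q_n,z_n)$ has the law of a taste and is independent of the choice. If $k$ is chosen, then $\alpha_k=\xi_{n+1}-\log\hat d_{k,n}$. □

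We now drop the subscript $n$ where possible. We write $N:=n+1$, $\mathsf E_n:=\mathsf E[\,\cdot\mid\mathcal F_n]$, and $\Delta$ for the increment from $n$ to $n+1$. Let $I_k$ indicate that consumer $n+1$ buys product $k$. Unless stated otherwise, the constants $C$ and $c$, and those in pointwise $O(\cdot)$ terms, depend only on $K$, the prices, $g$, $\rho$ and the placeholder review.

Put $a_k:=N\hat d_k/(B_k+1)$, and note that $a_k\ge\underline d/2$. With $\mu_k=\mu_k(q,z_n)$, Lemma 2.1 gives

$$
\Delta y_k=\frac{I_k}{B_k+1}\big(\mu_k+\rho\lambda_k+\rho\xi-y_k\big),\qquad \mathsf E_n[N\Delta y_k]=a_k(\mu_k+\rho\lambda_k-y_k).\tag{A.1}
$$

Smoothness of $W$ gives

$$
|D|+|\lambda|+|d(q,z_n)-\hat d|\le C|e|,\qquad 0\le L\le C|e|^2 .\tag{A.2}
$$

For Bayesian consumers, and any function $h$ with $h(y_n)$ integrable,

$$
\mathsf E[h(y_n)\,e_{k,n}]=0 .\tag{A.3}
$$

The next two lemmas hold for each fixed $q$, with arbitrary adapted rankings and estimates in $[0,1]^K$.

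**Lemma A.1.** *We have $\mathsf P_q(B_k<\underline dN/2)\le\exp(-cn)$. Each moment of $N/B_k$, $|y_n|$ and $N|\Delta y_n|$ is bounded uniformly in $n$, $q$, the rankings and the estimates.*

*Proof.* The count $B_k-1$ stochastically dominates a binomial variable with parameters $n$ and $\underline d$. Chernoff's bound gives the first claim. Since $N/B_k\le N$, the moments of $N/B_k$ are bounded. The rest follows from (A.1) and the bound $|y_k|\le C+(N/B_k)\,N^{-1}\sum_{i\le n}|\xi_i|$. □

For $A\ge1$, define the event

$$
H_n^A:=\{|y_n|\le A\ \text{ and }\ B_{k,n}\ge\underline dN/2\text{ for all }k\}.
$$

By Lemma A.1, its complement has probability at most $C/A+K\exp(-cn)$. Let $\mathbb B(y,r)$ be the ball with center $y$ and radius $r$, and let $\mathrm{vol}$ be Lebesgue measure.

**Lemma A.2.** *For each $A\ge1$ there is $C_A$ such that, for every Borel set $G\subseteq\mathbb R^K$,*

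$$
\mathsf E_q\Big[\mathbb 1_{H_n^A}\,N^K\,\mathrm{vol}\big(G\cap\mathbb B(y_n,A/N)\big)\Big]\le C_A\,\mathsf P_q(y_{n+K}\in G).
$$

*Proof.* The Gumbel density is positive and continuous. So by Lemma 2.1, given the past, a consumer buys product $k$ and leaves a review in $\mathrm dr$ with probability at least $c_A\,\mathrm dr$, for $|r|\le3A$.

Suppose consumer $n+k$ buys product $k$ and reports $r_k$, for $k=1,\dots,K$. Then

$$
y_{k,n+K}=y_{k,n}+\frac{r_k-y_{k,n}}{B_{k,n}+1}.
$$

On $H_n^A$, every point of $\mathbb B(y_n,A/N)$ is reached with all $|r_k|\le3A$, because $B_{k,n}+1\le2N$. On that ball, the conditional law of $y_{n+K}$ given $\mathcal F_n$ therefore dominates $(c_A\underline dN/2)^K$ times Lebesgue measure. □

## Appendix B: Proofs for the Main Theoretical Results

### B.1. Proofs for Section 3

*Proof of Proposition 3.1.* Put $x_k:=y_k-\mu_k$ and $Q:=\sum_kB_kx_k^2$. A review $\mu_k+w$ of product $k$ changes $Q$ by

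$$
\frac{(B_kx_k+w)^2}{B_k+1}-B_kx_k^2=w^2-(w-x_k)^2+\frac{(w-x_k)^2}{B_k+1}.
$$

Here $w=\rho(\lambda_k+\xi)$. By Lemma A.1,

$$
\mathsf E\Delta Q\le\mathsf E\sum_k\hat d_k\big[\rho^2\lambda_k^2-(\rho\lambda_k-x_k)^2\big]+C/N .
$$

Now $\rho\lambda_k-x_k=q_k-\rho\log\hat d_k-y_k$ is $e_k$ plus a function of $y_n$. So (A.3) yields

$$
\mathsf E\Delta Q\le\mathsf E\sum_k\hat d_k\big(\rho^2\lambda_k^2-e_k^2\big)+C/N .\tag{B.1}
$$

If $K=1$, then $|\lambda_1|\le(1-\underline d)|e_1|$, since $\log d_1$ has derivative $1-d_1$.

For general $K$, let $Y$ be an auxiliary variable equal to $e_k$ with probability $\hat d_k$ and to $0$ with probability $\hat d_0$. Write $\langle\cdot\rangle$ for averages over $Y$. Then $|Y|\le\delta\le1$, $D=\log\langle\exp Y\rangle$ and $L=D-\langle Y\rangle$. Hoeffding's lemma gives $L\le\delta^2/2$. Also $L\le\langle\exp Y-1-Y\rangle\le\frac34\langle Y^2\rangle$. Therefore

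$$
\sum_k\hat d_k\lambda_k^2\le\langle(Y-D)^2\rangle\le\langle Y^2\rangle+L^2\le\big(1+\tfrac38\delta^2\big)\sum_k\hat d_ke_k^2 .
$$

In either case, (B.1) is at most $-c'\,\mathsf E|e|^2+C/N$ for some $c'>0$. Sum over $n<T$ and use $Q\ge0$. The last assertion holds because $0.85^2\cdot11/8<1$. □

For the rest of Section B.1, let $\rho=1$. Subtract the known constant $p_k+g(z_k)$ from the $k$th rating. This changes only the constants in Lemmas A.1 and A.2. Now $\mu_k=W:=W(q,z)$ for every $k$. Write $d_k:=d_k(q,z)$, $\hat W:=W(\hat q,z)$, and

$$
x:=y-W\mathbf 1,\qquad Z_n:=nx_n,\qquad \eta:=|e|+|x|+|a-\mathbf 1| .
$$

All moments of $\eta$ are bounded. Since $\lambda_k-x_k=e_k+\hat W-y_k$ and $\Delta Z=x+N\Delta y$, equations (A.1) and (A.2) give

$$
\mathsf E_n[N\Delta y_k]=e_k+(\hat W-y_k)+O(\eta^2),\qquad \mathsf E_n[(N\Delta y_k)^2]=\frac{\sigma^2}{d_k}+O(\eta+\eta^4),\tag{B.2}
$$

$$
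\mathsf E_n\Delta Z_k=e_k-D+O(\eta^2),\qquad \mathsf E|\Delta Z|^2\le C .\tag{B.3}
$$

Moreover, $\Delta y_j\Delta y_k=0$ for $j\ne k$.

**Lemma B.1.** *For every $T\ge1$,*

$$
\sum_{n<T}\mathsf E\eta_n^2\le C(\mathcal E_T+1+\log T)\qquad\text{and}\qquad\mathsf E|Z_T|\le C(\sqrt T+\mathcal E_T).
$$

*Proof. Step 1.* By Lemma 2.1 and (A.2), both $|B_kx_k|$ and $|B_k+1-Nd_k|$ are at most $C\sum_{i<n}|e_i|+C+|\zeta_n|$. Here $\zeta$ is a vector martingale that collects the review noise and the purchase noise, and $\mathsf E|\zeta_n|^2\le CN$. So when all $B_k\ge\underline dN/2$,

$$
\eta_n\le C\Big(|e_n|+\frac1N\sum_{i<n}|e_i|+\frac{1+|\zeta_n|}N\Big).
$$

The complementary event contributes an exponentially small amount to $\mathsf E\eta_n^2$. The first bound now follows from Hardy's inequality, $\sum_{n<T}(N^{-1}\sum_{i\le n}b_i)^2\le4\sum_{n<T}b_n^2$.

*Step 2.* Let $X$ be either $Z_j-Z_k$ or $\sum_kd_kZ_k$. It suffices to prove the second bound for these processes. The function $\psi(t)=\sqrt{T+t^2}$ has $|\psi'|\le1$ and $0\le\psi''\le T^{-1/2}$. Taylor's formula and (B.3) give

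$$
\mathsf E|X_T|\le C\sqrt T+\sum_{n<T}\mathsf E\big[\psi'(X_n)\,\mathsf E_n\Delta X\big].
$$

We show that each summand is at most $C\,\mathsf E\eta_n^2$. For $X=Z_j-Z_k=n(y_j-y_k)$, which is a function of $y_n$, this follows from (B.3) and (A.3).

*Step 3.* Let $X=\sum_kd_kZ_k$. Since $\sum_kd_ke_k=D+O(|e|^2)$, we have $\mathsf E_n\Delta X=\hat d_0D+O(\eta^2)$.

The variable $\hat X:=n\sum_k\hat d_k(y_k-\hat W)$ is a function of $y_n$. By (A.3),

$$
\mathsf E[\psi'(\hat X)\hat d_0D]=\mathsf E[\psi'(\hat X)\hat d_0L]\le C\,\mathsf E\eta^2 .
$$

Furthermore,

$$
X-\hat X=n\Big[\sum_k(d_k-\hat d_k)x_k-(1-\hat d_0)D\Big].
$$

So $D$ and $X-\hat X$ can have the same strict sign only if $|D|\le C\eta^2$. Since $\psi'$ is increasing and bounded, $D\,[\psi'(X)-\psi'(\hat X)]\le C\eta^2$ always. This completes the proof. □

*Proof of Theorem 3.1(ii).* Let the prior have range $\delta$. Put $v:=q_j-q_k-\mathsf E[q_j-q_k]$, so that $|v|\le2\delta$. By (A.3), $\mathsf E[v(e_j-e_k)]=\mathsf E(e_j-e_k)^2$. Hence (B.3) and Lemma B.1 give

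$$
\sum_{n<T}\mathsf E(e_j-e_k)^2\le\mathsf E[v(Z_{j,T}-Z_{k,T})]+C\delta\sum_{n<T}\mathsf E\eta_n^2\le C\delta(\sqrt T+\mathcal E_T).
$$

Next put $\bar e:=\sum_k\hat d_ke_k$, so that $|\bar e|\le\delta$. We have $\bar e=D-L=(y_1-\hat W)-x_1-L$. By (A.3),

$$
\mathsf E\bar e^2=-\mathsf E[\bar e(x_1+L)]\le C\delta\big(\mathsf E|x|+\mathsf E|e|^2\big).
$$

Since $|e|^2\le C\big(\bar e^2+\sum_{j,k}(e_j-e_k)^2\big)$, another use of Lemma B.1 yields

$$
\mathcal E_T\le C\delta\Big(\sqrt T+\mathcal E_T+\sum_{1\le n<T}\frac{\sqrt n+\mathcal E_n}{n}\Big).
$$

Thus $R_T:=\max_{1\le n\le T}\mathcal E_n/\sqrt n$ satisfies $R_T\le C_1\delta(1+R_T)$, with $C_1$ independent of the prior. For $\delta\le\delta_0:=1/(2C_1)$ we get $R_T\le1$. □

*Proof of Theorem 3.1(i).* Suppose instead that $\mathcal E_{2T}=o(\sqrt T)$ along a sequence of values of $T$. All limits below are along this sequence. By Lemma B.1, $\sum_{i<2T}\mathsf E\eta_i^2=o(\sqrt T)$. Also $\hat W-y_k=-\mathsf E[L+x_k\mid y]$. So for large $T$ and $T/2\le i\le2T$,

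$$
\mathsf E|x_i|\le CT^{-1/2},\qquad \mathsf E|\hat W_i-y_{k,i}|\le C\big(T^{-1/2}+\mathsf E\eta_i^2\big).\tag{B.4}
$$

We will show that the Bayesian rule still succeeds with substantial probability when the recent increments of the ratings are replaced by Gaussian noise. We then show that no rule can do so.

Fix $\theta\in(0,\frac12)$, $M\ge1$ and $\varepsilon\in(0,1)$. Draw $n$ uniformly from $\{T,\dots,2T-1\}$, independently of everything else, and put $n_0:=n-\lfloor\theta T\rfloor$. Let $\mathcal N$ be an independent standard Gaussian vector, and let $\Gamma(q)$ be the diagonal matrix with entries $\sigma/\sqrt{d_k(q,z)}$. For given $n$, define

$$
\chi(y,q):=\Big(1-\frac{|f_n(y)-q|}{\varepsilon}\Big)^+,\qquad \tau_i:=\frac M{T^2}+\sum_{j=i}^{n-1}\frac1{(j+1)^2},
$$

$$
u_i(y,q):=\mathsf E_{\mathcal N}\,\chi\big(y+\sqrt{\tau_i}\,\Gamma(q)\mathcal N,\,q\big).
$$

*Step 1: replacement.* Condition on $n$. For $n_0\le i<n$, put $h:=M+n-i$. Both $\tau_i$ and $\tau_{i+1}$ are of order $h/T^2$. Differentiating the Gaussian kernel gives three facts.

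- The $y$-derivatives of $u_{i+1}$ of order $r\le4$ are bounded by $C(T/\sqrt h)^r$.
- The gradient $\nabla_yu_{i+1}$ is Lipschitz in $q$, with constant $CT/(\varepsilon\sqrt h)$.
- By the heat equation, $u_i=u_{i+1}+\frac1{2(i+1)^2}\sum_k\frac{\sigma^2}{d_k}\partial_k^2u_{i+1}+O(h^{-2})$.

The second fact and (A.3) give

$$
\big|\mathsf E[\nabla_yu_{i+1}(y_i,q)\cdot e_i]\big|=\big|\mathsf E[(\nabla_yu_{i+1}(y_i,q)-\nabla_yu_{i+1}(y_i,\hat q_i))\cdot e_i]\big|\le\frac{CT}{\varepsilon\sqrt h}\,\mathsf E\eta_i^2 .
$$

Expand $u_{i+1}(y_{i+1},q)$ to second order around $y_i$, and use (B.2), (B.4) and Lemma A.1. We obtain

$$
\big|\mathsf Eu_{i+1}(y_{i+1},q)-\mathsf Eu_i(y_i,q)\big|\le C\Big[\frac{\varepsilon^{-1}\mathsf E\eta_i^2+T^{-1/2}}{\sqrt h}+\frac{\mathsf E(\eta_i+\eta_i^4)}h+h^{-3/2}\Big].
$$

Since $\mathsf E(\eta_i+\eta_i^4)\le C(\mathsf E\eta_i^2)^{1/2}$, the middle term is at most $C(h^{-1/2}\mathsf E\eta_i^2+h^{-3/2})$. Sum over $i$ and average over $n$:

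$$
\big|\mathsf Eu_n(y_n,q)-\mathsf Eu_{n_0}(y_{n_0},q)\big|\le C\Big(\frac1{\varepsilon\sqrt T}\sum_{i<2T}\mathsf E\eta_i^2+\sqrt\theta+\frac1{\sqrt M}\Big).
$$

Here $C$ does not depend on $\theta$, $M$ or $\varepsilon$. Fix $\theta$ and $M$ so that the right side is at most $\frac14+o(1)$ for every $\varepsilon$.

*Step 2: the final value tends to one.* Fix $\kappa>0$ and let $G:=\{y:|f_n(y)-q|>\kappa\}$. Then $\mathsf P(y_n\in G)\le\mathcal E_{2T}/(\kappa^2T)\to0$.

Put $\tilde y:=y_n+\sqrt{\tau_n}\,\Gamma(q)\mathcal N$. Given $n$ and $\mathcal F_n$, it has a density bounded by $CT^K$. By Lemma A.1, it lies in $\mathbb B(y_{n-K},A/(n-K+1))$ except with probability $C\sqrt M/A$. Apply Lemma A.2 at time $n-K$, for each $n$ and $q$:

$$
\mathsf P(\tilde y\in G)\le C\sqrt M/A+o(1)+C\,C_A\,\mathsf P(y_n\in G).
$$

Since $A$ and $\kappa$ are arbitrary, $f_n(\tilde y)-q\to0$ in probability. Hence $\mathsf Eu_n(y_n,q)\to1$.

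*Step 3: the initial value is small.* Put $y':=y_{n_0}+\sqrt{\tau_{n_0}}\,\Gamma(q)\mathcal N$. For large $T$, the variance $\tau_{n_0}$ is of order $\theta/T$. So $y'$ has a conditional density bounded by $C(T/\theta)^{K/2}$. By (B.4), $\mathsf E|y'-W\mathbf 1|\le CT^{-1/2}$. Therefore, for every $A$,

$$
\mathsf Eu_{n_0}(y_{n_0},q)\le\frac CA+C\theta^{-K/2}\int_{|v|\le A}\mathsf P\Big(\big|f_n\big(W\mathbf 1+v/\sqrt T\big)-q\big|<\varepsilon\Big)\,\mathrm dv .
$$

The map $q\mapsto(W,q_2,\dots,q_K)$ is injective, has Jacobian $d_1\ge\underline d$, and has bounded range. So for every Borel function $\phi$, the set $\{q:|q_2-\phi(W)|<\varepsilon\}$ has volume at most $C\varepsilon$. This is where $K\ge2$ is used.

Since the prior has a density, the integrand tends to zero with $\varepsilon$, uniformly in $v$, $n$ and $T$. Choose $A$, and then $\varepsilon$, so that $\mathsf Eu_{n_0}(y_{n_0},q)\le\frac14$. The three steps together give $1\le\frac12$, a contradiction. □

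### B.2. Proofs for Section 4

Label the products so that $q_1>\dots>q_K$, and put $m_k:=\mu_k(q,z^*)$. By (2.1), $q$ is subcritical exactly when $m_1>\dots>m_K$. It is supercritical exactly when $m_j<m_{j+1}$ for some $j$.

*Proof of Theorem 4.1. Part (i).* Almost surely, every product is eventually reviewed, and there are no ties from then on. Under the stated rule, position $j$ then sells with probability $d_j^*:=d_j(q,z^*)$, whichever product occupies it. This probability decreases in $j$. Product $k$ in position $j$ has mean review $q_k-\rho\log d_j^*$. That mean is at most $m_k$ if $j\le k$, and at least $m_k$ if $j\ge k$.

We show by downward induction on $k$ that $\limsup_ny_{k,n}\le m_k$ almost surely. Assume this for all $j>k$. Since $m_j<m_k$ for those $j$, there is a finite random time $n_1$ after which $y_k\ge m_k$ implies $z_k\le k$.

Put $U:=B_k(y_k-m_k)$. Its increment is $\rho I_k\xi$ plus a bounded term. After $n_1$, the bounded term is nonpositive whenever $U\ge0$. Let $\zeta_n$ be the partial sums of $\rho I_k\xi$, so that $\zeta_n/n\to0$ almost surely. By considering the last time in $[n_1,n]$ at which $U<0$, if there is one, we get

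$$
U_n\le|U_{n_1}|+C+2\max_{i\le n}|\zeta_i|=o(n).
$$

By Lemma A.1 and the Borel–Cantelli lemma, $B_k\ge\underline dN/2$ eventually. This completes the induction.

The symmetric upward induction gives $\liminf_ny_{k,n}\ge m_k$. Thus $y_n\to m$, and the claim follows.

*Part (ii).* Suppose that $\mathcal E_T(q)+\mathcal M_T(q)=o(T)$ along a sequence. By Lemma 2.1 and (A.2), for $n\le T$,

$$
\mathsf E_q|B_k(y_k-m_k)|\le C\Big(\mathcal M_T(q)+\sqrt{T\,\mathcal E_T(q)}+\sqrt T\Big)=o(T).
$$

By Lemma A.1, $y_n\to m$ in probability, uniformly over $T/2\le n<T$. Choose $j$ with $m_j<m_{j+1}$. Since the bonuses vanish, product $j+1$ is listed above product $j$ with probability tending to one, uniformly over these $n$. So $\mathcal M_T(q)\ge T/2-o(T)$, a contradiction. □

*Proof of Theorem 4.2.* If the conclusion fails, there is a sequence of anonymous rules and horizons $T\to\infty$ along which $\mathcal E_T(q)=o(T)$. All limits below are along this sequence, and "w.h.p." means with probability tending to one.

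Choose integers $S\to\infty$ with $S=o(T)$ and $\mathcal E_T(q)=o(S)$. Independently of the process, draw $n$ from $\{S,\dots,T-K-1\}$ with probability $1/(\ell N)$. Here $\ell$ is the normalizing constant, and $\ell\to\infty$. Expectations now include this draw. We have

$$
\mathsf E|e_n|^2+\mathsf E|e_{n+K}|^2\le\frac{2\,\mathcal E_T(q)}{\ell S}\to0 .\tag{B.5}
$$

*Step 1: near ties are rare.* Let $s_n:=\min_{j\ne k}|y_{j,n}-y_{k,n}|$. We claim that $Ns_n\to\infty$ in probability.

Fix $j<k$, and let $\pi$ exchange these two coordinates. Let $G$ be the set of $y$ at which the $j$th coordinate of $f_{n+K}(y)$ is at most the $k$th. If $y_{n+K}\in G$, then $e_{j,n+K}-e_{k,n+K}\ge q_j-q_k>0$. So $\mathsf P(y_{n+K}\in G)\to0$ by (B.5).

By anonymity, $y\notin G$ implies $\pi y\in G$. Thus $G$ fills at least half the volume of every $\pi$-invariant ball. If $|y_{j,n}-y_{k,n}|\le R/N$, then $\mathbb B(y_n,2R/N)$ contains such a ball of radius $R/N$. For $R\ge1$ and $A\ge2R$, Lemma A.2 gives

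$$
\mathsf P\big(|y_{j,n}-y_{k,n}|\le R/N\big)\le\mathsf P\big((H_n^A)^c\big)+C\,C_A\,\mathsf P(y_{n+K}\in G)\le\frac CA+o(1).
$$

Letting $A\to\infty$ proves the claim.

*Step 2: a balance condition.* Call $\Psi:\mathbb R^K\to\mathbb R$ *admissible* if it is Lipschitz and has a Lipschitz gradient on each of the $K!$ open cones where the order of the coordinates is fixed. Set $\nabla\Psi=0$ at ties, and define

$$
\mathcal A\Psi:=\sum_k\partial_k\Psi(y_n)\,a_k\,\big(\mu_k(q,z_n)-y_k\big).
$$

We claim that

$$
\text{if }\ \mathcal A\Psi\le0\ \text{ w.h.p., then }\ \mathcal A\Psi\to0\ \text{ in probability.}\tag{B.6}
$$

By Step 1 and Lemma A.1, $|\Delta y_n|<s_n$ w.h.p. In that case $y_n$ and $y_{n+1}$ lie in the same cone. Hence

$$
N\big(\Psi(y_{n+1})-\Psi(y_n)\big)-\nabla\Psi(y_n)\cdot N\Delta y_n\to0
$$

in probability. This difference is bounded in $L^2$, so it also tends to zero in $L^1$.

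The expectation of the first term telescopes to $\ell^{-1}\mathsf E[\Psi(y_{T-K})-\Psi(y_S)]$, which tends to zero. By (A.1), (A.2) and (B.5), the expectation of the second term is $\mathsf E[\mathcal A\Psi]+o(1)$. So $\mathsf E[\mathcal A\Psi]\to0$.

Finally, $\mathcal A\Psi$ is bounded in $L^2$. If it is nonpositive w.h.p., then $\mathsf E(\mathcal A\Psi)^+\to0$, and hence $\mathsf E|\mathcal A\Psi|\to0$. This proves (B.6).

*Step 3: ratings follow their targets.* Let $Y$ be either the rating $y_k$ of a fixed product or the rating $y_{(j)}$ in a fixed position. Its *target* is $\mu_i(q,z_n)$, where $i$ is the product to which $Y$ currently refers. We claim that, for every constant $w$ and every $\varepsilon>0$,

$$
\text{if the target is at most }w\text{ w.h.p., then }Y\le w+\varepsilon\text{ w.h.p.}\tag{B.7}
$$

Take the admissible function $\Psi=\phi(Y-w)$, where $\phi'(t)=\min(t^+,1)$. Then w.h.p.

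$$
\mathcal A\Psi=\phi'(Y-w)\,a_i(\mu_i-Y)\le-\tfrac12\underline d\,\phi'(Y-w)\,(Y-w)\le0 .
$$

So (B.6) gives (B.7). The same argument gives the corresponding statement for lower bounds.

*Step 4: condition (a), or $\rho=1$, or $K=2$.* We always have $y_{(1)}\ge y_{(K)}$. By Step 3, we reach a contradiction if the largest possible target in position $1$ is strictly below the smallest possible target in position $K$.

Let $\omega:=\max_zW(q,z)-\min_zW(q,z)$. A change of ranking multiplies $\sum_k\exp(q_k-g(z_k))$ by at most $\exp(g(K))$, and also by at most $\exp(q_1-q_K)$. Because of the outside option,

$$
\omega<\min\{g(K),\,q_1-q_K\}.
$$

By (2.1), every target in position $K$ exceeds every target in position $1$ by at least

$$
\rho\big(g(K)-\omega\big)-(1-\rho)(q_1-q_K).
$$

This is positive if $\rho=1$. It is also strictly larger than $\rho g(K)-(q_1-q_K)$, so it is positive under (a).

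Now let $K=2$ and $m_1<m_2$, and let $z'$ be the reversed ranking. The targets in position $1$ are $m_1$ and $\mu_2(q,z')$. The latter is at most $m_1$, because $W(q,z')\le W(q,z^*)$. The targets in position $2$ are $m_2$ and $\mu_1(q,z')$. The latter exceeds $m_1$, because $\omega<g(2)$. So we again have a contradiction.

*Step 5: $q$ supercritical and $\rho\le\rho_0$.* Put

$$
\Lambda:=\frac2{\underline d},\qquad \underline g:=\min_{j<K}\big(g(j+1)-g(j)\big),\qquad \rho_0:=\frac{\underline g}{12\Lambda^3},\qquad \beta:=2\rho^2\Lambda .
$$

By Lemma A.1, $1/\Lambda\le a_k\le\Lambda$ w.h.p. By (2.1), $0\le\mu_k-q_k\le\rho\log(1/\underline d)<\rho\Lambda$. So Step 3 gives $|y_k-q_k|\le\rho\Lambda$ for all $k$, w.h.p.

On that event $|y_{(j)}-q_j|\le\rho\Lambda$ as well, so the product in position $j$ has quality within $2\rho\Lambda$ of $q_j$. Hence $|W(q,z_n)-W(q,z^*)|\le2\rho\Lambda$. It follows that w.h.p., for all $k$,

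$$
\big|\mu_k(q,z_n)-(1-\rho)q_k-\rho\big(p+g(z_{k,n})+W(q,z^*)\big)\big|\le\beta .\tag{B.8}
$$

We show by induction on $j$ that product $j$ is in position $j$ w.h.p. Assume this for all smaller indices. By (B.8), the target of $y_{(j)}$ is at most $m_j+\beta$ w.h.p., and the target of $y_j$ is at least $m_j-\beta$ w.h.p. Step 3 then gives, w.h.p.,

$$
m_j-2\beta\le y_j\le y_{(j)}\le m_j+2\beta .
$$

Consider the admissible function $\Psi=y_{(j)}-y_j$. If product $j$ is in position $j$, then $\mathcal A\Psi=0$. If it is further down the list, its target is at least $m_j+\rho\underline g-\beta$ by (B.8). In that case, outside an event of vanishing probability,

$$
\mathcal A\Psi\le3\Lambda\beta-\frac{\rho\underline g-3\beta}{\Lambda}=\rho\Big(6\rho(\Lambda^2+1)-\frac{\underline g}\Lambda\Big).
$$

The right side is a negative constant, because $\rho\le\rho_0$ and $\Lambda>1$. By (B.6), this case has vanishing probability, which completes the induction.

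Thus $z_n=z^*$ w.h.p. By Step 3, $y_n\to m$ in probability. Since the ranking is greedy, $m_1\ge\dots\ge m_K$. This contradicts supercriticality. □

*Proof of Corollary 4.1.* Suppose that $f_0,\dots,f_{n-1}$ are anonymous. Then the law of $(q,y_n)$ is invariant under relabeling the products. So if $f_n$ is a version of the posterior mean, so is $y\mapsto\frac1{K!}\sum_\pi\pi^{-1}f_n(\pi y)$. By induction, the Bayesian rule may be taken to be anonymous.

Some interval of length at most $\rho g(K)$ has positive prior mass. With positive probability, all $K$ qualities lie in it and are distinct. On that event, Theorem 4.2(a) gives $\liminf_T\mathcal E_T(q)/T>0$. Fatou's lemma gives $\liminf_T\mathcal E_T/T>0$, and trivially $\mathcal E_T\le KT$. □

*Proof of Proposition 4.1.* By Lemma 2.1, a corrected review of product $k$ equals $q_k+\rho\xi$. If $\tilde y$ denotes the corrected ratings, then $B_k(\tilde y_k-q_k)$ is a martingale with increments $\rho I_k\xi$. By Burkholder's inequality, its eighth moment is $O(N^4)$. Lemma A.1 and the Cauchy–Schwarz inequality give

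$$
\mathsf E_q|\tilde y_n-q|^4\le C/N^2 .
$$

The posterior mean has mean squared error at most $\mathsf E|\tilde y_n-q|^2\le C/N$, so $\mathcal E_T=O(\log T)$.

The ranking is correct whenever $|\tilde y_n-q|$ is less than half the smallest quality gap. By Markov's inequality, $\mathsf P_q(z_n\ne z^*)=O(N^{-2})$ for each $q$ with distinct coordinates, and this is summable. □
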